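# Nonlinear monotone variational inequalities can be unboundedly harder than linear ones with the same numerical range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a compact convex subset of the open right half-plane, symmetric about the real axis, and let $g(W)$ be the value of its Green's function at the origin. A linear equation whose matrix has its numerical range in $W$ can be solved to relative accuracy $\varepsilon$ with $\lceil g(W)^{-1}\log(4/\varepsilon)\rceil$ evaluations of the mapping. For intervals, and for general strongly monotone Lipschitz mappings, the nonlinear problem is only a constant factor harder. We show that no such constant exists in general. For every sufficiently large condition number $\kappa$ we construct a set $W$ with the following property. In high dimension, and for every $\varepsilon\le1/49$, Lipschitz mappings whose Jacobians have their numerical ranges in $W$ require at least $\frac12(\log\kappa)^{c_0}g(W)^{-1}\log(1/\varepsilon)$ queries, where $c_0>0$ is a small absolute constant. The bound holds without constraints, for randomized methods, and even if each query reveals the mapping near the query point. Thus the optimal rate for linear problems cannot always be extended to nonlinear problems, by any method, with the loss of only a constant factor.

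**Keywords.** Variational inequality, monotone, numerical range, Green's function, oracle complexity.

## 1 Introduction

Given a closed convex set $\Omega\subset R^n$ and a mapping $F:R^n\to R^n$, the variational inequality asks for a point $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall\,u\in\Omega. \tag{1.1}$$

For $\Omega=R^n$ this is the equation $F(u^*)=0$. He, Liao and Wang [10] divide monotone problems into four classes, according to whether $F$ is linear and whether its Jacobian is symmetric. From their experiments they conclude that a method should take advantage of both properties. The value of symmetry is classical: it replaces the condition number by its square root [15]. This paper is concerned with the value of linearity.

To separate the two properties, we fix the amount of asymmetry. The numerical range of a real matrix $J$ is the set of numbers $\langle Jy,y\rangle$, where $y$ is a complex unit vector and $\langle x,y\rangle=\sum_j x_j\bar y_j$. A *shape* is a compact convex subset $W$ of the open right half-plane that is symmetric about the real axis and has more than one point. Put

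$$\mu=\min_{z\in W}\operatorname{Re}z,\qquad L=\max_{z\in W}|z|,\qquad \kappa=L/\mu .$$

Let $\mathcal F(W)$ be the class of Lipschitz mappings whose Jacobians have their numerical ranges in $W$ almost everywhere. Its members are strongly monotone with modulus $\mu$. For $W=[\mu,L]$ they are the gradients of smooth strongly convex functions. Let $G_W$ be the Green's function of the exterior of $W$ with pole at infinity, and put $g(W)=G_W(0)$. The following fact is known.

**Lemma 1.1** *Let $F(u)=Mu+q$ belong to $\mathcal F(W)$. With $k$ evaluations of $F$, one can compute a point $\hat u$ such that*

$$\|\hat u-u^*\|\le4e^{-g(W)k}\|u^0-u^*\|. \tag{1.2}$$

Indeed, the Faber polynomial $\mathsf F_k$ of $W$ satisfies $\|\mathsf F_k(M)\|\le2$ by [2], and $|\mathsf F_k(0)|\ge e^{g(W)k}-1$ by [11]. If $e^{g(W)k}\ge2$, take $\hat u-u^*=\mathsf F_k(M)(u^0-u^*)/\mathsf F_k(0)$. Otherwise take $\hat u=u^0$.

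The exponent $g(W)$ is optimal for polynomial iterations [7]; see [4] for a recent use of Green's functions in matrix-vector complexity. Rates of this kind carry over to nonlinear mappings near a smooth solution [1, 9]. In the two classical cases they also carry over globally, up to a constant factor in the exponent. For general strongly monotone Lipschitz mappings, the linear and nonlinear problems both have complexity of order $\kappa\log(1/\varepsilon)$; see [1] and its references. For $W=[\mu,L]$, Drori and Taylor [6] showed that the nonlinear problem is harder, by a factor that tends to $2$. Intermediate global rates are obtained in [5, 12], under the different assumption that a gradient part of $F$ can be evaluated separately.

These results suggest that linearity is never worth more than a constant factor. We prove that this is false. A *local query* at $u$ returns the germ of $F$ at $u$. In particular, it gives $F(u)$ and, where they exist, the Jacobian, its transpose and all higher derivatives. A method may know $W$, use randomness, and perform arbitrary computations between queries.

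**Theorem 1.1** *Let $c_0=10^{-5}$. For every sufficiently large $\kappa$ there is a shape $W$ with condition number $\kappa$ and the following property. For every $k$ there is a dimension $d$ such that, for every method making $k$ local queries in $R^d$ from $u^0=0$, there is an $F\in\mathcal F(W)$ whose zero $u^*\neq0$ and the output $\hat u$ satisfy*

$$\|\hat u-u^*\|\ge\frac17\exp\Big(-\frac{g(W)\,k}{(\log\kappa)^{c_0}}\Big)\|u^0-u^*\| \tag{1.3}$$

*with probability at least $3/4$.*

For $\varepsilon\le1/49$, relative error below $\varepsilon$ therefore requires at least $\frac12(\log\kappa)^{c_0}g(W)^{-1}\log(1/\varepsilon)$ queries. Since $g(W)\to0$ as $\kappa\to\infty$, the ratio to the linear complexity in (1.2) tends to infinity, uniformly in $\varepsilon$.

As in the classical lower bounds [14, 15], our mapping reveals one coordinate per query. The new ingredient is a nonlinear correction that interacts with the curvature of the boundary of $W$. If a vector is spread over many frequencies, this curvature places its Rayleigh quotient well inside $W$. If it is concentrated near one frequency, the correction turns its Rayleigh quotient inward. We can therefore start from a linear mapping that is too asymmetric to belong to $\mathcal F(W)$, and retain its slower convergence.

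We use Carleson's embedding theorem in the following form [8].

**Lemma 1.2** *Let $m$ be a measure on $R\times(0,\infty)$ such that $m(\mathcal I\times(0,|\mathcal I|])\le A|\mathcal I|$ for every interval $\mathcal I$. Then, with an absolute constant $C$,*

$$\int\Big(\frac1R\int_{t-R}^{t+R}|\xi|\Big)^2dm(t,R)\le CA\|\xi\|_{L^2}^2 .$$

Section 2 defines $W$ and reduces Theorem 1.1 to three conditions on a mapping of sequences. Section 3 studies a positive profile associated with each sequence, and Section 4 constructs the nonlinear correction. The three conditions are verified in Section 5. Section 6 discusses the scope of the result.

## 2 The framework and the lower bound

Throughout, $C$ and $c$ denote positive absolute constants, and $K$ is a sufficiently large real number. Set

$$\delta=\frac1{\log K},\qquad N=\delta^{-1/20},\qquad\Lambda=N^{1/3},\qquad B=\frac{\log\Lambda}{100},\qquad\rho_i=1-\frac iK\quad(i=1,2,3).$$

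### 2.1 The linear part and the shape

Define

$$b(r)=\frac18+\frac\delta8\log\frac1r,\qquad \frac1K\le r\le1,$$

and extend $b$ by constants to $(0,\infty)$. Thus $1/8\le b\le1/4$. For $\operatorname{Re}q>0$ and $r>0$, put

$$e(q)=\exp\int_0^\infty b(t)\Big(\frac1{t+1}-\frac1{t+q}\Big)dt,\qquad\ell(r)=\Big(\frac r{e(r)}\Big)^2 .$$

The formula for $e$ is the standard exponential representation of a complete Bernstein function [17]. On $\ell^2(\mathbb Z)$, let $(Sx)_j=x_{j+1}$ and

$$Q=I-\rho_1S,\qquad E=e(Q),\qquad D=QE^{-1}.$$

These operators are power series in $S$. The symbol of $Q$ at frequency $\nu$ is $q=1-\rho_1e^{i\nu}$.

**Lemma 2.1** *The following statements hold.*

1. *$\log e(q)=\log e(|q|)+i\,b(|q|)\arg q+O(\delta)$ for $\operatorname{Re}q>0$.*
2. *$\ell(1)=1$, and $r\ell'(r)/\ell(r)=2-2b(r)+O(\delta)$. This logarithmic derivative lies in $[3/2,7/4]$.*
3. *Both $E^{-1}$ and $Q^{1/8}E^{-1}$ have nonnegative coefficients. The coefficients of $E^{-1}$ sum to at most $K^{1/4}$.*

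**Proof.** We have

$$\frac{qe'(q)}{e(q)}=\int_0^\infty\frac{b(t)\,q}{(t+q)^2}\,dt,\qquad\int_0^\infty\frac{q}{(t+q)^2}\,dt=1 .$$

Since $|t+q|^2\ge t^2+|q|^2$ and $|b(t)-b(|q|)|\le\delta|\log(t/|q|)|$, the first integral is $b(|q|)+O(\delta)$. For positive $q$ it is an average of $b$. This proves the second assertion, and integration along a circular arc proves the first.

The logarithms of the operators in the third assertion have nonnegative nonconstant coefficients, because $b\ge1/8$. The sum in question is $1/e(1/K)\le K^{1/4}$. □

Let $C_1$ be an absolute constant, to be fixed in Section 5. Put

$$\mu=\tfrac18\ell(1/K),\qquad\mathcal R=[K^{-1/3},1],\qquad\gamma(r)=\pi b(r)+C_1\delta-B\delta\,\mathbf 1_{\mathcal R}(r).$$

Consider the pairs

$$(\zeta,h)=(1,-\mu)\qquad\text{and}\qquad(\zeta,h)=\big(ie^{-i\gamma(r)},\,\delta\ell(r)\big),\quad 1/K\le r\le1. \tag{2.1}$$

They all satisfy $|\zeta|=1$, $\operatorname{Re}\zeta\ge1/3$ and $h\ge-1$. We call a real operator $J$ *$c$-admissible* if

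$$\operatorname{Re}\big(\zeta\langle Jy,y\rangle\big)+h\|y\|^2\ge c\|Jy\|^2 \tag{2.2}$$

for all pairs (2.1) and all complex $y$. This condition is closed and convex in $J$, and the first pair gives $\|J\|\le1/c$. For an absolute constant $L$, define

$$W=\{z:\ |z|\le L,\ \operatorname{Re}(\zeta z)+h\ge0,\ \operatorname{Re}(\zeta\bar z)+h\ge0\text{ for all pairs (2.1)}\}.$$

Then $W$ is a shape with $\kappa=L/\mu$ and $\log\kappa\asymp\log K$. It contains the numerical range of every $c$-admissible operator if $L\ge1/c$.

**Lemma 2.2** *We have $g(W)\ge cK^{-1}e^{B/12}$.*

**Proof.** For each $r$, the set $W$ lies in a sector with half-angle $\gamma(r)$ and vertex $-v_r$, where $0<v_r\le3\delta\ell(r)$. The exterior of this sector is mapped onto a half-plane by the power $1/\alpha_r$, where $\alpha_r=2-2\gamma(r)/\pi$. Since $G_W$ is positive and harmonic there, Harnack's inequality gives

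$$\frac d{dt}\log G_W(-t)\le\frac1{\alpha_r(t-v_r)},\qquad t>v_r .$$

Taking $t=\ell(r)$ and using Lemma 2.1, we obtain

$$\frac{d\log G_W(-\ell(r))}{d\log r}\le\frac{2-2b(r)+O(\delta)}{\alpha_r(1-3\delta)}\le1+C\delta-\frac{B\delta}4\mathbf 1_{\mathcal R}(r).$$

Moreover, $G_W(-1)\ge c$, because $W$ lies in a fixed right half-disc. Integration over $[1/K,1]$ yields $G_W(-8\mu)\ge cK^{-1}e^{B/12}$. Finally, Harnack's inequality in $\{\operatorname{Re}z<\mu\}$ gives $G_W(0)\ge G_W(-8\mu)/9$. □

### 2.2 Hard chains

Put $k_0=\lceil4\sqrt K\rceil$ and

$$\mathcal K=\{x\in\ell^2(\mathbb Z):\ (Qx)_j\ge0\text{ for }j\ge1,\ (Qx)_j=0\text{ for }j\le0\}.$$

Every element of this convex cone is nonnegative. We write $x_{>k}$ for the part of $x$ with indices greater than $k$.

**Definition 2.1 (Hard chain)** *A continuous mapping $T:\mathcal K\to\ell^2(\mathbb Z)$ and a point $x^\circ\in\mathcal K$ form a hard chain if the following conditions hold.*

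*1. At every $x\in\mathcal K\setminus\{0\}$, the weak derivative of $T$ along segments of $\mathcal K$ is given by an operator $T'(x)$, and*

$$T'(x)\text{ is }c\text{-admissible}. \tag{2.3a}$$

*2. If $x\in\mathcal K$ and $x_{>k}=0$, then*

$$T(x)_j\ge0,\qquad\forall\,j\ge k+2. \tag{2.3b}$$

*3. The point $x^\circ$ is nonzero, and for all $j>k_0$ and $k\ge0$,*

$$T(x^\circ)_j<0,\qquad\|x^\circ_{>k_0+k}\|\ge\tfrac16e^{-3k/K}\|x^\circ\|. \tag{2.3c}$$

The next lemma allows us to extend a hard chain to the whole space.

**Lemma 2.3** *Let $J$ be a $c$-admissible matrix, let $\Pi$ be symmetric with $0\preceq\Pi\preceq I$, and put $L'=6+2/c$. Then $J\Pi+L'(I-\Pi)$ and $\Pi J+L'(I-\Pi)$ are $c'$-admissible, where $c'>0$ depends only on $c$.*

**Proof.** By convexity, we may assume that $\Pi$ is an orthogonal projection. Write $y_1=\Pi y$ and $y_2=y-y_1$. For the first matrix, the left-hand side of (2.2) is at least

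$$c\|Jy_1\|^2-\|Jy_1\|\|y_2\|+(L'/3-1)\|y_2\|^2\ge\tfrac c2\|Jy_1\|^2+\|y_2\|^2 .$$

This dominates a constant multiple of $\|Jy_1+L'y_2\|^2$. For the second matrix, the same estimate holds with $Jy$ in place of $Jy_1$. □

### 2.3 The lower bound given by a hard chain

The proof below uses Robinson's normal map [16], the projection residual underlying the methods of [10], and the random rotation argument of [3, 18].

**Proposition 2.1** *Suppose that a hard chain exists, and let $L$ be a sufficiently large absolute constant. Then the conclusion of Theorem 1.1 holds for $W$, with (1.3) replaced by*

$$\|\hat u-u^*\|\ge\tfrac17e^{-3k/K}\|u^*\|. \tag{2.4}$$

**Proof.** Fix $k$ and take $n$ large. Let $\mathcal H$ consist of the sequences $x$ for which $Qx$ is supported in $\{1,\dots,n\}$. It has an orthonormal basis consisting of the normalized sequence $(\rho_1^{1-j}\mathbf 1_{j\le1})_j$ and the unit vectors with indices $2,\dots,n$. Identify $\mathcal H$ with $R^n$, and put $V_l=\{y\in R^n:y_{>l}=0\}$.

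Let $\Pi$ be the projection onto the polyhedral cone $\mathcal K\cap\mathcal H$. With a small $\theta>0$ and $\mathbf 1=(1,\dots,1)^T$, define

$$F_1(y)=P_{\mathcal H}[T(\Pi y)-T(x^\circ)]+L_1(y-\Pi y),$$

$$F_2(y)=L_2\Big(y-P_{R^n_+}\big[y-F_1(y-\theta\mathbf 1)/L_2\big]\Big).$$

Compression to $\mathcal H$ preserves (2.2). Also, $\Pi$ coincides near almost every point with the orthogonal projection onto the span of a face. Two applications of Lemma 2.3 therefore give absolute constants $L_1,L_2$ for which $F_2'$ is $c$-admissible almost everywhere.

Let $l\ge k_0$, and suppose that $|y_j|<\theta$ for all $j>l$. Truncation after index $l$ preserves $\mathcal K\cap\mathcal H$ and does not increase the distance of any point of this cone to $y-\theta\mathbf 1$. Hence $\Pi(y-\theta\mathbf 1)$ lies in $V_l$ and depends only on $y_1,\dots,y_l$. By (2.3b) and (2.3c), for $j\ge l+2$ and sufficiently small $\theta$,

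$$F_1(y-\theta\mathbf 1)_j\ge\min_{k_0<i\le n}|T(x^\circ)_i|-2L_1\theta\ge L_2\theta .$$

Consequently, on this open set of points $y$,

$$F_2(y)-L_2y\ \text{ lies in }V_{l+1}\text{ and depends only on }y_1,\dots,y_{l+1}. \tag{2.5}$$

Let $x^n\in\mathcal K\cap\mathcal H$ be obtained by truncating $Qx^\circ$ after index $n$. Then $x^n\to x^\circ$, and

$$\|F_2(x^n)\|\le\|F_1(x^n-\theta\mathbf 1)\|\le C(\|x^n-x^\circ\|+\theta\sqrt n).$$

By strong monotonicity, the zero $y^*$ of $F_2$ is arbitrarily close to $x^\circ$ when $n$ is large and $\theta\sqrt n$ is small. We choose these parameters so that $\|y^*\|<2\|x^\circ\|$ and

$$\|y^*_{>k_0+k}\|-\theta\sqrt n\ge\tfrac17e^{-3k/K}\|y^*\|. \tag{2.6}$$

Now let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns $U_j$. Let $\mathcal B$ be the ball of radius $2\|x^\circ\|$ about the origin of $R^d$. Set

$$F_3(u)=U\big(F_2(U^Tu)-L_2U^Tu\big)+L_2u,\qquad F(u)=F_3(P_{\mathcal B}u)+L_3(u-P_{\mathcal B}u).$$

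The Jacobian of $F_3$ is orthogonally similar to $F_2'\oplus L_2I$, so it is $c$-admissible. Apply Lemma 2.3 to mollifications of $F_3$ and pass to the limit. This gives $F\in\mathcal F(W)$ for suitable absolute constants $L_3$ and $L$. The zero of $F$ is $u^*=Uy^*$.

A local query of $F$ at $u$ can be answered from the germ of $F_3$ at $P_{\mathcal B}u$. Let $v^1,\dots,v^k$ be the projections of the queries onto $\mathcal B$, and let $v^{k+1}=P_{\mathcal B}\hat u$. Consider an auxiliary run in which the $i$th answer is computed with the columns $U_j$, $j>k_0+i$, replaced by zero. In this run, $v^i$ depends only on the randomness of the method and on the first $k_0+i-1$ columns. Therefore

$$\mathbb E\,(U_j^Tv^i)^2\le\frac{4\|x^\circ\|^2}{d-n},\qquad j\ge k_0+i .$$

For large $d$, with probability at least $3/4$, all these inner products have modulus less than $\theta$. On this event, (2.5) and induction show that the auxiliary run is the true run. Then

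$$\|\hat u-u^*\|\ge\|v^{k+1}-u^*\|\ge\|y^*_{>k_0+k}\|-\theta\sqrt n .$$

Inequality (2.6) gives (2.4). By Fubini's theorem, one fixed $U$ has the required failure probability. □

## 3 The profiles

Put $\Phi=(I-\rho_3S^{-1})^{-1}$. The *profile* of $x\in\mathcal K\setminus\{0\}$ is

$$p=p(x)=E^{-1}(I+K^{-10}\Phi)Qx .$$

All its entries are positive. We identify sequences with step functions, so that $p(t)=p_{\lfloor t\rfloor}$.

A *window* is a pair $(t,R)$ with $t$ real and $1\le R\le\sqrt K$. On the set of windows we use the measure $dm=dt\,dR/R$. For a function $\xi$, write $\xi_{t,R}(\tau)=\xi(t+R\tau)$, and let $\|\cdot\|_1$ be the norm of $L^1(-1,1)$. Define

$$a=\int_{-1}^0p_{t,R}\,d\tau,\qquad\Delta(t,R)=\min\Big\{1,\ N\int_0^1\Big|\frac{p_{t,R}}a-1\Big|\,d\tau\Big\}.$$

Thus $\Delta$ measures how far the profile is from being constant on the window.

**Lemma 3.1** *For every profile and every window, $\int_0^1p_{t,R}\,d\tau\le Ca$. Moreover,*

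$$\int\Delta(t,R)\,\|\xi_{t,R}\|_1^2\,dm\le C\log\log K\ \|\xi\|^2,\qquad\forall\,\xi\in L^2. \tag{3.1}$$

**Proof.** By Lemma 2.1, $p=Q^{-1/8}v$ with $v\ge0$. The coefficients of $Q^{-1/8}$ are comparable to $\rho_1^i(1+i)^{-7/8}$. A unit entry of $v$ at index $j$ contributes to $p$ on $[t,t+R]$ only if $l=j+2-t>1$. In that case, its integral over $[t,t+R]$ is at most $C\rho_1^lR(l+R)^{-7/8}$. Its integral over $[t-R,t]$ is at least $c\rho_1^lR(l+R)^{-7/8}$. This proves the first assertion.

For the second, we use a logarithmic estimate in the manner of Moser [13]. Write $Q^{1/8}=I-\sum_{i\ge1}\pi_iS^i$. For $1\le i\le M\le2K$, the binomial series gives

$$\pi_i\asymp i^{-9/8},\qquad1-\sum_{i\le M}\pi_i\le CM^{-1/8}.$$

Since $v\ge0$, we have $p_j\ge\sum_i\pi_ip_{j+i}$. The term $K^{-10}\Phi$ in the profile gives $p_{j+i}\ge\frac12K^{-10}\rho_3^ip_j$. Hence $d_{j,i}=\log(p_{j+i}/p_j)$ satisfies $|d_{j,i}|\le C\log K$ for $i\le2K$.

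Let $\Theta(d)=e^d-1-d\ge0$. Then

$$\sum_{i\le M}\pi_i\Theta(d_{j,i})\le CM^{-1/8}-\sum_{i\le M}\pi_id_{j,i}.$$

Sum this inequality over $M$ consecutive indices $j$. For each $i$, the sum of the $d_{j,i}$ telescopes into $i$ terms of the form $d_{j,M}$. Consequently,

$$\sum_j\sum_{i\le M}\pi_i\Theta(d_{j,i})\le CM^{7/8}\log K .$$

For $4R\le M$, it follows that $m_j=R^{-1}\sum_{i\le4R}\Theta(d_{j,i})$ has average at most $C(R/M)^{1/8}\log K$ over these indices.

We have $|e^d-1|\le C(\Theta(d)+\Theta(d)^{1/2})$. Comparing the profile on $[t-R,t+R]$ with $p_j$, where $j=\lfloor t-R\rfloor$, gives $\Delta(t,R)\le CN\sqrt{m_j}$. Thus the average of $\Delta(\cdot,R)$ over an interval of length $M$ is at most

$$C\min\{1,\ (R/M)^{1/16}\log K\}.$$

This also holds trivially for $M/4<R\le M$. Its integral with respect to $dR/R$ over $R\le M$ is at most $C\log\log K$. Longer intervals can be divided into intervals of length between $K/2$ and $K$. Lemma 1.2 now proves (3.1). □

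## 4 The nonlinear correction

The correction is based on the identity $e^{2iN\tau}=(e^{iN\tau})^2$. It ties the response of a sharp front at one frequency to its response at twice that frequency.

### 4.1 The construction

Fix a smooth compactly supported function $g_1:\mathbb C\to\mathbb C$ with $g_1(z)=z^2$ for $|z|\le1.05$. Put $g_2(z)=C_2\varrho(|z|)z$. Here $\varrho$ is smooth and nondecreasing, equals $0$ on $[0,1]$, and equals $1$ on $[1.05,\infty)$. On the set of points $(z_1,z_2,a)\in\mathbb C^2\times(0,\infty)$, define

$$Y_1=z_2-a\,g_1(z_1/a),\qquad Y_2=a\,g_2(z_1/a),$$

$$\omega(A,A')=\sum_{l=1}^2\operatorname{Im}\big(\overline{dY_l[A]}\,dY_l[A']\big).$$

The real two-form $\omega$ is closed and homogeneous of degree zero. Its coefficients and their first two derivatives are bounded on $\{a=1\}$. The coefficient of $da$ in each $dY_l$ is at most $C\min\{1,|z_1|/a\}$ in modulus. Both $dY_l$ vanish on vectors tangent to the cone

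$$\Gamma=\{z_2=z_1^2/a,\ |z_1|\le a\}.$$

For a sufficiently large constant $C_2$, every $A=(A_1,A_2,0)$ satisfies, at every base point,

$$\omega(A,iA)\ge\tfrac12(|A_2|-2.1|A_1|)_+^2\ge c\,(|A_2|^2-4.5|A_1|^2)_+ . \tag{4.1}$$

To see this, put $z=z_1/a$. The contribution of $Y_2$ is $C_2^2\varrho(\varrho+|z|\varrho')|A_1|^2\ge0$. For $|z|\le1.05$, the contribution of $Y_1$ is $|A_2-2zA_1|^2$. For $|z|\ge1.05$, the two contributions total at least $\frac12|A_2|^2+(C_2^2-C)|A_1|^2$. The last inequality in (4.1) follows from $\sqrt{4.5}>2.1$.

Fix a smooth function $0\le\chi\le1$, supported in $(0,1)$, with $\int\chi^4\ge0.98\int\chi^2$. Put $f_1(\tau)=\chi(\tau)e^{iN\tau}$ and $f_2=f_1^2$. For a real function $\xi$ on $(-1,1)$, define

$$Z_\xi(\tau)=\Big(\int_0^\tau f_1'\xi,\ \int_0^\tau f_2'\xi,\ \int_{-1}^0\xi\Big),\qquad0\le\tau\le1 .$$

For the constant function $1$, the curve $Z_1=(f_1,f_1^2,1)$ lies in $\Gamma$. For a positive function $p$ on $(-1,1)$, put

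$$h(p)[\xi]=\int_0^1\omega_{Z_p(\tau)}\big(Z_\xi(\tau),\dot Z_p(\tau)\big)\,d\tau . \tag{4.2}$$

This is the integral construction in the Poincaré lemma, applied to truncations of $p$. For a profile $p$, we define the sequence $H(p)$ by

$$\sum_jH(p)_j\xi_j=\frac1N\int h(p_{t,R})[\xi_{t,R}]\,dm$$

for finitely supported real $\xi$. We also set $H(0)=0$.

The mapping $H$ is positively homogeneous of degree one and commutes with integer shifts. The entry $H(p)_j$ is a smooth function of the entries $p_i$ with $|i-j|\le3\sqrt K$. Let $J_p(\eta,\xi)$ be the derivative of $h(p)[\xi]$ in the direction $\eta$:

$$J_p(\eta,\xi)=\int_0^1\Big\{(\partial_{Z_\eta}\omega)_{Z_p}(Z_\xi,\dot Z_p)+\omega_{Z_p}(Z_\xi,\dot Z_\eta)\Big\}d\tau . \tag{4.3}$$

The Jacobian $H'=H'(p)$ is given by

$$\langle H'\eta,\xi\rangle=\frac1N\int J_{p_{t,R}}(\eta_{t,R},\xi_{t,R})\,dm .$$

We use the same formula for all real $\eta,\xi\in L^2$, and then complexify. Since $\omega$ is closed, the antisymmetric part of the integrand in (4.3) is the derivative of $\omega_{Z_p}(Z_\xi,Z_\eta)$ with respect to $\tau$. The vectors $Z_\xi(0)$ and $Z_\eta(0)$ are parallel. Hence

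$$J_p(\eta,\xi)-J_p(\xi,\eta)=\omega_{Z_p(1)}\big(Z_\xi(1),Z_\eta(1)\big). \tag{4.4}$$

### 4.2 The size of the correction

**Lemma 4.1** *For every profile $p$, we have $\|H'(p)\|\le CN^4$ on $L^2$, and*

$$|H(p)_j|\le CN\Big(\sup_{j\le i\le j+3\sqrt K}p_i\Big)\int_1^{\sqrt K}\sup_{|t-j|\le R+1}\Delta(t,R)\,\frac{dR}R . \tag{4.5}$$

**Proof.** Work in one window, omitting its subscripts. By Lemma 3.1 and the definition of $\Delta$,

$$|Z_\xi(\tau)|\le CN\int_{-1}^\tau|\xi|,\qquad\int_0^1|\dot Z_{p/a}-\dot Z_1|\le CN\Delta .$$

Also $\|\omega_{Z_p}-\omega_{Z_1}\|\le C\Delta$, and the same bound holds for the first derivatives of $\omega$ at $Z_{p/a}$ and $Z_1$.

Now $\dot Z_p=p\dot Z_1$, and $\dot Z_1$ lies in the kernel of $\omega_{Z_1}$. Therefore

$$|h(p)[\xi]|\le CN^2\Delta\int_0^1p(\tau)\int_{-1}^\tau|\xi|\ d\tau .$$

Take the indicator of $[j,j+1)$ as the global test function and integrate over the windows. This gives (4.5).

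Since $J_p=J_{p/a}$, the same estimates in (4.3) give

$$|J_p(\eta,\xi)-J_1(\eta,\xi)|\le CN^3\Delta\,\|\eta\|_1\|\xi\|_1 .$$

By (3.1), this difference contributes at most $CN^2\log\log K$ to the operator norm.

In $J_1$, the second term of (4.3) vanishes. The first vanishes if $\eta$ is constant, by homogeneity of $\omega$. It also vanishes if $\xi$ is constant, because each $dY_l$ annihilates both $Z_1$ and $\dot Z_1$. Writing $\tilde\xi=\xi-\int_{-1}^0\xi$, we thus have

$$|J_1(\eta,\xi)|\le CN\int_0^1|Z_{\tilde\eta}(\tau)|\,|Z_{\tilde\xi}(\tau)|\,d\tau .$$

The two nonzero components of $Z_{\tilde\xi}(\tau)$ are integrals of $\xi$ against the kernels

$$f_l'\mathbf 1_{(0,\tau)}-f_l(\tau)\mathbf 1_{(-1,0)},\qquad l=1,2 .$$

These kernels have mean zero and total variation at most $CN^2$. Their Fourier transforms are bounded by $CN^2\min\{|s|,1/|s|\}$. Plancherel's theorem gives $\int|Z_{\tilde\xi}(\tau)|^2dm\le CN^4\|\xi\|^2$, uniformly in $\tau$. Hence $J_1$ contributes at most $CN^4$ to the operator norm. □

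### 4.3 The skew-symmetric part of the correction

We normalize Fourier transforms of test functions and sequences so that $\|\xi\|^2=\int|\hat\xi|^2d\nu$.

**Lemma 4.2** *Let $p$ be a profile, and let $\xi\in L^2$ have its spectrum in $(0,\infty)$. Then*

$$\operatorname{Im}\langle H'\xi,\xi\rangle\ge-N^{-1/3}\|\xi\|^2. \tag{4.6}$$

*More precisely, for every $\nu_0\in[N^2/\sqrt K,1]$,*

$$\operatorname{Im}\langle H'\xi,\xi\rangle\ge c\int_{\nu\ge2\nu_0}\Big(\frac{\nu_0}\nu\Big)^{5/4}|\hat\xi|^2d\nu-C\int_{\nu<2\nu_0}|\hat\xi|^2d\nu-N^{-1/3}\|\xi\|^2. \tag{4.7}$$

**Proof.** Write $\xi=\xi_1+i\xi_2$ with real $\xi_1,\xi_2$. By (4.4),

$$\operatorname{Im}\langle H'\xi,\xi\rangle=\frac1N\int\omega_{Z_p(1)}\big(Z_{\xi_1}(1),Z_{\xi_2}(1)\big)\,dm ,$$

where all functions are rescaled to the window. Put

$$A_l^+=\int_0^1f_l'\,\overline{\xi_{t,R}},\qquad A_l^-=\int_0^1f_l'\,\xi_{t,R},\qquad A^\pm=(A_1^\pm,A_2^\pm,0).$$

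Apart from their last components, the two arguments of $\omega$ are $(A^++A^-)/2$ and $i(A^+-A^-)/2$. Since $\int f_1'=0$, the coefficients of $da$ at $Z_p(1)$ are $O(\Delta)$. The integrand is therefore at least

$$\tfrac14\omega(A^+,iA^+)-C(|A^+|+|A^-|)\big(|A^-|+\Delta\|\xi_{t,R}\|_1\big). \tag{4.8}$$

Let $\psi_l(s)=\int\chi(\tau)^le^{-is\tau}d\tau$. For a bounded function $w$ supported in $[N/\sqrt K,N]$, Plancherel's theorem and the substitution $s=\nu R$ give

$$\int w(N/R)|A_l^\pm|^2dm=\int_0^\infty|\hat\xi(\nu)|^2\int_0^\infty w(N\nu/s)\,s\,|\psi_l(\pm s-lN)|^2\,ds\,d\nu . \tag{4.9}$$

The functions $\psi_l$ decrease rapidly. Thus $\int|A^+|^2dm\le CN\|\xi\|^2$ and $\int|A^-|^2dm\le C\|\xi\|^2$. By (3.1) and the Cauchy–Schwarz inequality, the error in (4.8) contributes at most

$$C(N^{-1}\log\log K)^{1/2}\|\xi\|^2\le\tfrac12N^{-1/3}\|\xi\|^2 .$$

Together with (4.1), this proves (4.6).

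For (4.7), take

$$w(\nu)=\big(\min\{\nu/\nu_0,\nu_0/\nu\}^{5/4}-1/N\big)_+ .$$

It has the required support, and $0\le w\le1$. Hence (4.1) implies

$$\omega(A^+,iA^+)\ge c\,w(N/R)\big(|A_2^+|^2-4.5|A_1^+|^2\big).$$

The function $s\mapsto s\,w(N\nu/s)$ is Lipschitz with an absolute constant. For the plus sign, the inner integral in (4.9) is consequently

$$2\pi lN\,w(\nu/l)\int\chi^{2l}+O(1).$$

By the choice of $\chi$, the main term in (4.8) contributes at least

$$c\int\big(w(\nu/2)-2.3\,w(\nu)-C/N\big)|\hat\xi|^2d\nu .$$

For $\nu\ge2\nu_0$, we have

$$w(\nu/2)-2.3\,w(\nu)\ge(2^{5/4}-2.3)(\nu_0/\nu)^{5/4}-1/N ,$$

and $2^{5/4}>2.3$. For all other $\nu$, the left-hand side is at least $-2.3$. This proves (4.7). □

## 5 A hard chain and the proof of the main theorem

For $x\in\mathcal K$, define

$$(\textbf{The chain})\qquad T(x)=Q^TE^{-1}\big[Dx-\Lambda\delta\,H(p(x))\big]+K^{-7}\Phi Qx . \tag{5.1}$$

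By homogeneity and Lemma 4.1, $H(p)=H'(p)p$ belongs to $\ell^2$. The profiles form a convex set, so the same lemma shows that $T$ is Lipschitz and weakly differentiable along segments of $\mathcal K\setminus\{0\}$. We now check the three conditions of Definition 2.1.

**Condition (2.3a):** For a complex vector $y$, put $\xi=Dy$. Differentiation gives

$$T'(x)y=Q^TE^{-1}(I+X)\xi,$$

$$X=-\Lambda\delta H'(I+K^{-10}\Phi)+K^{-7}(Q^T)^{-1}E^2\Phi .$$

The norms of $\Phi$ and $Q^{-1}$ are at most $K$, and $\|E\|\le C$. By Lemma 4.1 and the choice of $N$,

$$\|X+\Lambda\delta H'\|\le K^{-1},\qquad\|X\|\le\delta^{3/4}. \tag{5.2}$$

Let $\mathcal U$ be the unitary operator with symbol $\overline{e(q)}/e(q)=e^{i\vartheta(\nu)}$. Write $D(\nu)=q/e(q)$. Then

$$\langle T'y,y\rangle=\langle\mathcal U(I+X)\xi,\xi\rangle,\qquad\|y\|^2=\int\frac{|\hat\xi|^2}{|D(\nu)|^2}d\nu,$$

$$\|T'y\|^2\le2\int|D(\nu)|^2|\hat\xi|^2d\nu+C\delta^{3/2}\|\xi\|^2 .$$

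Put $s=|q|\in[1/K,2]$ and $\epsilon=\pi/2+\arg q$. Since $|1-q|\le1$, we have $\epsilon\ge s/2$. Lemma 2.1 gives

$$\vartheta=\pi b(s)-2b(s)\epsilon+O(\delta),\qquad|D(\nu)|^2=(1+O(\delta))\ell(s)\le C\epsilon . \tag{5.3}$$

In particular, $|\vartheta|\le\pi/4+O(\delta)$. Hence $\operatorname{Re}\langle T'y,y\rangle\ge\frac23\|\xi\|^2$. Also $\mu\|y\|^2\le\frac14\|\xi\|^2$ and $\|T'y\|\le C\|\xi\|$. This proves (2.2) for the pair $(1,-\mu)$.

For the other pairs, fix $r\in[1/K,1]$, and write $\gamma=\gamma(r)$ and $\lambda=\log(s/r)$. The left-hand side of (2.2) minus its right-hand side is at least

$$\int\sigma|\hat\xi|^2d\nu+\operatorname{Re}\big(ie^{-i\gamma}\langle\mathcal UX\xi,\xi\rangle\big)-C\delta^{3/2}\|\xi\|^2, \tag{5.4}$$

where

$$\sigma=\sin(\gamma-\vartheta)+\frac{\delta\ell(r)}{|D(\nu)|^2}-2c|D(\nu)|^2 .$$

By (5.3),

$$\gamma-\vartheta=\frac\pi8\delta\lambda+2b(s)\epsilon+C_1\delta-B\delta\mathbf 1_{\mathcal R}(r)+O(\delta).$$

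This angle is less than $1.8$, and $\sin(t_1-t_2)\ge t_1/2-t_2$ whenever $t_1,t_2\ge0$ and $t_1-t_2\le1.8$. With $\lambda_\pm=\max\{\pm\lambda,0\}$, Lemma 2.1 also gives

$$\frac{\ell(r)}{|D(\nu)|^2}\ge\tfrac12(e^{3\lambda_-/2}-1).$$

Choose $c$ so that $2c|D(\nu)|^2\le\epsilon/16$. We obtain

$$\sigma\ge\sigma_0+\delta\big(C_1/2-C-B\mathbf 1_{\mathcal R}(r)\big), \tag{5.5}$$

$$\sigma_0=\frac\epsilon{16}+\delta\Big(\frac{\lambda_+}6+\frac{e^{3\lambda_-/2}-1}5\Big)\ge0 .$$

Here and below, the constants $C$ do not depend on $C_1$, provided that $K$ is large enough.

Let $\mathcal E=\{\nu:\sigma_0\le\sqrt\delta\}$. Decompose $\xi=\xi^0+\xi^1$, where $\xi^0$ has its spectrum in $\mathcal E$ and $\xi^1$ has its spectrum in the complement. On $\mathcal E$, we have

$$0<\nu\le C\sqrt\delta,\qquad\tfrac12\le\nu/s\le2,\qquad|\vartheta-\gamma|\le C\sqrt\delta .$$

Outside $\mathcal E$, we have $\sigma\ge\sqrt\delta/2$. By (5.2) and Young's inequality,

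$$\operatorname{Re}\big(ie^{-i\gamma}\langle\mathcal UX\xi,\xi\rangle\big)\ge\Lambda\delta\operatorname{Im}\langle H'\xi^0,\xi^0\rangle-C\delta\|\xi^0\|^2-\tfrac13\sqrt\delta\,\|\xi^1\|^2 .$$

Thus the total contribution of $\xi^1$ to (5.4) is nonnegative.

The step function of $\xi^0$ differs in $L^2$ from its band-limited interpolant by at most $C\sqrt\delta\|\xi^0\|$. Since $\Lambda\delta\|H'\|\le2\delta^{3/4}$, we may apply Lemma 4.2 to $\xi^0$ with an additional error of $O(\delta)\|\xi^0\|^2$. The error in that lemma is of the same order, because $\Lambda N^{-1/3}=1$.

Fix $C_1$ large enough to absorb all these errors and the constant in (5.5). If $r\notin\mathcal R$, then (4.6) shows that (5.4) is nonnegative.

If $r\in\mathcal R$, apply (4.7) with $\nu_0=r\Lambda^{-7/10}$, which lies in the permitted range. It remains to check that, on $\mathcal E$,

$$\frac{\lambda_+}6+\frac{e^{3\lambda_-/2}-1}5+c\Lambda\Big(\frac{\nu_0}\nu\Big)^{5/4}\mathbf 1_{\nu\ge2\nu_0}-C\Lambda\mathbf 1_{\nu<2\nu_0}\ge B . \tag{5.6}$$

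There are three cases.

- If $\nu<2\nu_0$, then $s\le4\nu_0$, so $e^{3\lambda_-/2}\ge\Lambda^{21/20}/8$. The second term exceeds $C\Lambda+B$.
- If $\nu\ge2\nu_0$ and $\lambda\le6B$, then $\nu\le2re^{6B}$. The third term is at least $c\Lambda^{1/8}e^{-15B/2}=c\Lambda^{1/20}\ge B$.
- If $\nu\ge2\nu_0$ and $\lambda>6B$, the first term exceeds $B$.

This proves (5.6), and hence (2.3a).

**Condition (2.3b):** Let $x_{>k}=0$, and put $\phi=\Phi Qx\ge0$. Then $\phi_i=\rho_3^{i-k}\phi_k$ for $i\ge k$. The linear term $Q^TE^{-1}Dx$ vanishes at all indices $j\ge k+2$.

For $i>k$, Lemma 2.1 gives $p_i\le K^{-9}\phi_i$. By (4.5),

$$|H(p)_i|\le CN(\log K)K^{-9}\phi_i .$$

The nonlinear term in (5.1) therefore has modulus at most $K^{-8}\phi_j$ for $j\ge k+2$. The last term in (5.1) equals $K^{-7}\phi_j$, which proves (2.3b).

**Condition (2.3c):** Define $x^\circ\in\mathcal K$ by

$$(Qx^\circ)_1=K\rho_2^2,\qquad(Qx^\circ)_j=\rho_2^j\quad(j\ge2).$$

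Then $(\Phi Qx^\circ)_j=K\rho_2^{j+1}$ for $j\ge1$. Put $A=1/e(1-\rho_1\rho_2)\ge1$. For $j\ge2$,

$$(Dx^\circ)_j=A\rho_2^j,\qquad p(x^\circ)_j=(1+K^{-9}\rho_2)A\rho_2^j .$$

On windows contained in $[2,\infty)$, we have $\Delta\le CNR/K$. Homogeneity, shift invariance and (4.5) give

$$H(p(x^\circ))_j=c_*A\rho_2^j\quad(j\ge k_0),\qquad|c_*|\le CN^2/\sqrt K ,$$

with $c_*$ independent of $j$. Consequently, for $j>k_0$,

$$T(x^\circ)_j=\Big(-\frac{A^2(1-\Lambda\delta c_*)}{K\rho_2}+K^{-6}\rho_2\Big)\rho_2^j<0 .$$

As $K\to\infty$, we have $x^\circ_1\sim4K/3$ and $x_j^\circ\sim(K/3)\rho_2^j$ uniformly for $j\ge2$. Also, $x_j^\circ=\rho_1^{1-j}x_1^\circ$ for $j\le1$. Summing the geometric series gives, uniformly in $k$,

$$\|x^\circ\|^2\sim\frac{33K^3}{36},\qquad\|x^\circ_{>k_0+k}\|^2\sim\frac{K^3}{36}\rho_2^{2k}.$$

Since $\sqrt{33}<6$ and $\rho_2\ge e^{-3/K}$, condition (2.3c) follows.

We summarize the verification as follows.

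**Theorem 5.1** *For a suitable absolute constant $C_1$ and all sufficiently large $K$, the mapping (5.1) and the point $x^\circ$ form a hard chain.*

**Proof of Theorem 1.1.** Theorem 5.1 and Proposition 2.1 give (2.4). Since $B=(\log\log K)/6000$ and $\log\kappa\asymp\log K$, Lemma 2.2 gives

$$\frac3K\le\frac{Cg(W)}{(\log K)^{1/72000}}\le\frac{g(W)}{(\log\kappa)^{c_0}}$$

for large $K$. This proves (1.3). Finally, $\kappa=8L/\ell(1/K)$ is continuous in $K$ and tends to infinity, so it takes every sufficiently large value. □

## 6 Concluding remarks

The recommendation of [10] to exploit linearity has a worst-case justification that does not rely on symmetry or on products with a transpose. Even when linear and nonlinear mappings obey the same restriction on their Jacobians, their optimal numbers of queries per digit can differ by an unbounded factor. In particular, no globalization of the spectral-shape methods in [1, 9] can retain the Green's function rate, up to an absolute constant, on every class $\mathcal F(W)$.

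The result is asymptotic. It concerns a particular family of shapes, Lipschitz mappings that need not be smooth, and dimensions that grow with the number of queries. The exponent $c_0$ has not been optimized, and the proof requires condition numbers far beyond those met in computation. We prove no matching upper bound, and we do not claim that the polylogarithmic order of the gap is sharp.
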